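\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\setlist[enumerate]{label=(\roman*)}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{div}

\title{Sharp bounds for artificial neural network approximations in Gaussian Sobolev spaces:\\ A proof that bounded depth and bounded weights force logarithmic rates}
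\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximation errors of artificial neural networks (ANNs) are often measured with respect to the Gaussian distribution. For this error criterion Grohs, Ibragimov, Jentzen, and Koppensteiner constructed special functions which ReLU ANNs with polynomially bounded weights approximate efficiently only if they are deep. We ask whether this effect is confined to special functions or whether it decides the approximation rates on the standard smoothness classes of Gaussian analysis. We show that it decides them, in every dimension $d$. For ANNs with width $W$, $H$ hidden layers, and weights polynomially bounded in $W$, the worst-case $L^p$-error on the unit ball of the Gaussian $L^p$-Sobolev space of order $s$ has the exact order $(H\ln W)^{-s/2}+(W^2H^2\ln W)^{-s/(2d)}$. Where the first term dominates we find its asymptotic constant, which does not depend on $d$. Depth therefore reduces the size of the ANNs exponentially on a classical smoothness class, whereas on a cube the gain is only polynomial. The separation occurs for a generic Sobolev function, and we characterize the functions for which it does not. We also determine the exact order of the $L^q$-error for all $q<p$, where the effect disappears.
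\end{abstract}

\tableofcontents

\section{Introduction}

A central task in the mathematics of artificial neural networks (ANNs) is to determine the accuracy that can be reached with a given width, a given depth, and weights of a given size.

For smoothness classes on a cube this task is well understood; we refer, e.g., to Yarotsky~\cite{Yar}, Lu et al.~\cite{LSYZ}, Shen et al.~\cite{SYZ}, Siegel~\cite{Siegel}, Yang~\cite{Yang}, and Nagler~\cite{Nagler}. Up to logarithmic factors, ReLU ANNs with width $W$ and $H$ hidden layers approximate functions with $s$ derivatives on $[0,1]^d$ with error $(WH)^{-2s/d}$. A fixed depth thus gives an algebraic rate in the number of parameters, and growing depth doubles the exponent. Exponential advantages of depth are known for specially constructed targets; see, e.g., Telgarsky~\cite{Tel}, Eldan \& Shamir~\cite{ES}, Gonon et al.~\cite{GGJ}, Safran~\cite{Safran}, and, for the Gaussian measure, Bortolotto et al.~\cite{BGO}. Upper bounds for ANN approximations of Hermite polynomials and analytic functions under the Gaussian measure are given in Schwab \& Zech~\cite{SZ} and Marcati et al.~\cite{MMSZ}, and linear widths of Gaussian Sobolev classes of mixed smoothness are studied in D\~ung \& Nguyen~\cite{DN}. For the Lebesgue measure on $\R^d$ we refer to~\cite{Whole}.

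The work closest to this one is Grohs et al.~\cite{GIJK}. Its targets are the functions $\sum_{j=1}^d\max\{|x_j|-\sqrt{2d},0\}^2$, normalized in $L^2$ of the Gaussian measure. They take exponentially large values on exponentially rare events, and shallow ANNs with polynomially many polynomially bounded weights cannot produce such values. This obstruction is easily regarded as a side effect of the normalization. Vardi \& Shamir~\cite{VS}, for example, exclude it by assuming that the target is essentially polynomially bounded. However, Gaussian Sobolev norms provide no such bound. This leads to the question studied here:
\begin{quote}
\emph{What are the optimal approximation rates of ANNs with bounded weights on Gaussian Sobolev spaces, and does the obstruction of~\cite{GIJK} enter them?}
\end{quote}
We are not aware of earlier matching lower and upper bounds for deep ANNs on these spaces. Our main result, Theorem~\ref{thm:main}, gives such bounds in terms of width, depth, and weight size. The next theorem is its Hilbert space case for polynomially bounded and for unrestricted weights.

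\begin{theorem}\label{thm:intro}
Let $d,s\in\N$, $c\in[0,\infty)$, let $\gamma$ be the standard Gaussian measure on $\R^d$, let $\cU$ be the set of all $f\colon\R^d\to\R$ whose weak derivatives satisfy $\sum_{k=0}^s\|\nabla^kf\|_{L^2(\gamma)}\le1$, let $\cN(W,H,B)$ be the set of realizations of ReLU ANNs with at most $H$ hidden layers, at most $W$ neurons in each hidden layer, and all weights and biases bounded by $B$ in absolute value, and let
\[
\cE(W,H,B)=\sup_{f\in\cU}\ \inf_{\phi\in\cN(W,H,B)}\|f-\phi\|_{L^2(\gamma)}.
\]
Then there exists $C\in(0,\infty)$ such that
\begin{enumerate}
\item it holds for all $W,H\ge C$, $B\in[1,W^c]$ that
\begin{equation}\label{eq:intro}
C^{-1}\le\frac{\cE(W,H,B)}{(H\ln W)^{-s/2}+(W^2H^2\ln W)^{-s/(2d)}}\le C,
\end{equation}
\item it holds for all $H\ge2$ that
\[
\lim_{W\to\infty}(\ln W)^{s/2}\,\cE(W,H,W^c)=\bigl(H+c(H+1)\bigr)^{-s/2},
\]
and
\item it holds for all $W\ge H\ge C$ that $C^{-1}\le(W^2H^2\ln W)^{s/(2d)}\,\cE(W,H,\infty)\le C$.
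\end{enumerate}
\end{theorem}

We add some comments on this statement. The set $\cU$ is the unit ball of the usual Gaussian Sobolev space, and $\cE(W,H,B)$ is the best error which the given ANNs can guarantee on it. The two terms in \eqref{eq:intro} correspond to two resources. The quantity $H\ln W$ is the order of the logarithm of the largest factor by which the ANN can amplify a signal. The quantity $W^2H^2\ln W$ is the order of the number of bits which it can store.

Item (i) shows that accuracy $\varepsilon$ can be reached with width and weights polynomial in $1/\varepsilon$ precisely when the depth is at least of order $\varepsilon^{-2/s}/\ln(1/\varepsilon)$. At any fixed depth the width must be exponential in $\varepsilon^{-2/s}$, already for $d=1$. Item (ii) gives the exact constant for every fixed $H\ge2$. Item (iii) shows that the logarithmic rate is caused by the weight bound. Moreover, there is a transition at $d=2$. For $d\le2$ the first term in \eqref{eq:intro} determines the order for every shape of the ANN. For $d\ge3$ the second term takes over when $H$ exceeds $W^{2/(d-2)}$, up to logarithmic factors.

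Theorem~\ref{thm:intro} is derived from a statement on individual functions. Theorem~\ref{thm:individual} shows that, up to an algebraically small term and an arbitrarily small relative change in the logarithm of the truncation level, the approximation error of \emph{each} Sobolev function is the error made by truncating its values. In this sense the obstruction of~\cite{GIJK} is the only one which bounded weights create. It follows that a Sobolev function admits an algebraic $L^2$-rate at some fixed depth if and only if it lies in $L^r(\gamma)$ for some $r>2$, and that such functions form a meagre set (Corollary~\ref{cor:generic}). In particular, the hard functions are necessarily unbounded. As a by-product we determine, up to polynomial factors, the cost of the targets of~\cite{GIJK} at every depth (Corollary~\ref{cor:GIJK}).

The article proceeds as follows. Section~\ref{sec:basics} fixes the notation and collects operations on ANNs. Section~\ref{sec:tails} estimates the Gaussian tails of Sobolev functions. Section~\ref{sec:lower} contains the lower bounds and Section~\ref{sec:upper} the constructions behind the upper bounds. Section~\ref{sec:both} brings them together.

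\section{Preliminaries on artificial neural networks (ANNs)}\label{sec:basics}

The material in this section is elementary. Lemma~\ref{lem:calculus} records standard operations (cf., e.g., \cite[Section~2]{GIJK}). Lemma~\ref{lem:amplify} is a variant of the known trade between weight size, width, and depth; cf.\ \cite[Proposition~H.4]{OSB} and \cite[Lemma~5.10]{GIJK}.

\subsection{ANNs, target functions, and errors}

\begin{definition}
Let $\sigma(t)=t_+=\max\{t,0\}$ act componentwise. An ANN with $H\in\N_0$ hidden layers is a tuple $\Phi=(\cA_1,\dots,\cA_{H+1})$ of affine maps $\cA_k\colon\R^{l_{k-1}}\to\R^{l_k}$. Its realization is $\cR(\Phi)=\cA_{H+1}\circ\sigma\circ\dots\circ\sigma\circ\cA_1$, its hidden widths are $l_1,\dots,l_H$, and its width is their maximum. Its parameters are the $\cP(\Phi)=\sum_kl_k(l_{k-1}+1)$ coefficients of the $\cA_k$. Its load is
\[
\Lambda(\Phi)=\textstyle\prod_{k=1}^{H+1}\max\{1,|\cA_k|\},
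\]
where $|\cA_k|$ is the largest absolute value of a coefficient of $\cA_k$.
\end{definition}

Except in Subsection~\ref{sub:GIJK} we fix $d,s\in\N$ and $1\le q\le p<\infty$. We write $\gamma$ for the standard Gaussian measure on $\R^d$, $\|\cdot\|_r$ for the norm of $L^r(\gamma)$, and $|\cdot|$ for the Euclidean norm of vectors and tensors. The symbols $L^r(\Omega)$ and $\mathrm W^{s,p}(\Omega)$ refer to the Lebesgue measure. Unless stated otherwise, constants, including those in $O(\cdot)$, depend only on $d,s,p,q$. We always assume that $W\ge2$ and $H\ge1$ are integers.

\begin{definition}
Let $\cS$ be the Banach space of all $f\colon\R^d\to\R$ whose weak derivatives satisfy $\|f\|_\cS=\sum_{k=0}^s\|\nabla^kf\|_p<\infty$, and let $\cU$ be its closed unit ball. For $B\in[1,\infty]$ let $\cN(W,H,B)$ be the set of realizations $\R^d\to\R$ of ANNs with width at most $W$, at most $H$ hidden layers, and parameters bounded by $B$. Let
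\[
e(f;W,H,B)=\inf_{\phi\in\cN(W,H,B)}\|f-\phi\|_q,\qquad \cE(W,H,B)=\sup_{f\in\cU}e(f;W,H,B).
\]
Finally, let $\alpha=s/d$ if $q<p$ and $\alpha=s/(2d)$ if $q=p$.
\end{definition}

\subsection{Compositions and parallelizations of ANNs}

\begin{lemma}\label{lem:calculus}
Let $\Phi,\Psi$ be ANNs and let $\Phi$ have $m$ outputs. Then
\begin{enumerate}
\item if $\Psi$ has $m$ inputs, $\cR(\Psi)\circ\cR(\Phi)$ is realized by an ANN with load $\Lambda(\Phi)\Lambda(\Psi)$ whose hidden layers are those of $\Phi$, one of width $2m$, and those of $\Psi$,
\item any number of hidden layers of width $2m$ can be appended to $\Phi$ without changing its realization or its load and without violating a parameter bound $B\ge1$, and
\item if $\Phi,\Psi$ have the same numbers of inputs and of hidden layers, $(\cR(\Phi),\cR(\Psi))$ is realized by an ANN with load at most $\Lambda(\Phi)\Lambda(\Psi)$ whose hidden widths are the sums of those of $\Phi$ and $\Psi$.
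\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:calculus}]
The identity $y=\sigma(y)-\sigma(-y)$ gives item (i). Taking the identity map for $\Psi$ gives item (ii). For item (iii) stack the first layers and use block diagonal matrices afterwards.
\end{proof}

\subsection{Scalar multiples of ANNs}

\begin{lemma}\label{lem:amplify}
Let $\Phi$ be an ANN with one output and hidden widths $l_1,\dots,l_H$, and let $\mu_1,\dots,\mu_H\in\N$, $B\in[1,\infty)$, $A\in[0,\infty)$ satisfy $A\Lambda(\Phi)\le B^{H+1}\mu_1\cdots\mu_H$. Then $A\cR(\Phi)$ is realized by an ANN with hidden widths $\mu_k(l_k+1)$ and parameters bounded by $B$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
Let $\Lambda_k=\max\{1,|\cA_k|\}$. Divide the matrix of $\cA_k$ by $\Lambda_k$ and its bias by $\Lambda_1\cdots\Lambda_k$. By positive homogeneity of $\sigma$ the resulting ANN realizes $\cR(\Phi)/\Lambda(\Phi)$, and its parameters are bounded by $1$. Add to each hidden layer a neuron with constant value $1$ and use it to remove all biases outside the first layer. Now replace each neuron in the $k$th hidden layer by $\mu_k$ copies with the same incoming and outgoing weights, and multiply all parameters by $B$. Since only the first layer has biases, this multiplies the realization by $B^{H+1}\mu_1\cdots\mu_H$. It remains to multiply the last layer by a suitable number in $[0,1]$.
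\end{proof}

\section{Bounds for Gaussian tails of Sobolev functions}\label{sec:tails}

The goal of this section is Proposition~\ref{prop:trunc}, which gives the exact asymptotics of truncation errors on $\cU$. Its proof rests on the Hardy-type inequalities in Lemma~\ref{lem:hardy}. The order of magnitude in Proposition~\ref{prop:trunc} reflects the logarithmic gain of integrability in the Gaussian Sobolev embeddings; cf.\ Gross~\cite{Gross} and Cianchi \& Pick~\cite{CP}. We give direct proofs because we need the constant. From now on we write
\[
w(x)=\exp\bigl(|x|^2/(2p)\bigr),\qquad \omega(x)=1+\textstyle\sum_{i=1}^d|x_i|.
\]

\subsection{Weighted inequalities}

\begin{lemma}\label{lem:hardy}
Uniformly in $f\in\cU$
\begin{enumerate}
\item it holds that $\|f/w\|_{\mathrm W^{s,p}(\R^d)}=O(1)$,
\item it holds for all $R\ge1$ that $\|f\one_{\{|x|\ge R\}}\|_p=O(R^{-s})$, and
\item it holds as $R\to\infty$ that $\|f\one_{\{|x|\ge R\}}\|_p\le(1+o(1))(p/R)^s$.
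\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:hardy}]
By cutting off and mollifying we may assume that $f\in C_c^\infty(\R^d)$. Let $u$ be smooth, compactly supported, and tensor valued, and let $X$ be a vector field which is smooth near the support of $u$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\int|u|^p(x\cdot X-\Div X)\,d\gamma=\int X\cdot\nabla|u|^p\,d\gamma\le p\int|X||u|^{p-1}|\nabla u|\,d\gamma.
\end{equation}
Let $\langle x\rangle=(1+|x|^2)^{1/2}$, $k\in\{1,\dots,s\}$, and $X=\langle x\rangle^{kp-2}x$. Then $x\cdot X-\Div X\ge\langle x\rangle^{kp}-C\langle x\rangle^{kp-1}$. Since $kp-1=k(p-1)+(k-1)$, H\"older's inequality and \eqref{eq:ibp} yield
\[
\|\langle x\rangle^ku\|_p\le C\|\langle x\rangle^{k-1}u\|_p+p\|\langle x\rangle^{k-1}\nabla u\|_p.
\]
Induction on $k$ shows that $\|\langle x\rangle^k\nabla^jf\|_p=O(1)$ for $j+k\le s$. This and the Leibniz rule prove items (i) and (ii).

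If $u$ vanishes on $\{|x|\le r\}$ and $r^2>d-1$, then \eqref{eq:ibp} with $X=x/|x|$ gives
\begin{equation}\label{eq:radial}
\bigl(r-(d-1)/r\bigr)\|u\|_p\le p\|\nabla u\|_p.
\end{equation}
Fix $\eta\in(0,1)$ and a smooth $\chi\colon\R^d\to[0,1]$ which is $0$ for $|x|\le1-\eta$ and $1$ for $|x|\ge1$. The function $F=\chi(\cdot/R)f$ satisfies $\|\nabla^sF\|_p\le1+C_\eta/R$. Applying \eqref{eq:radial} with $r=(1-\eta)R$ to $F,\nabla F,\dots,\nabla^{s-1}F$ gives $\|F\|_p\le(1+o(1))(p/((1-\eta)R))^s$. Letting $\eta\to0$ proves item (iii).
\end{proof}

\subsection{Lower and upper bounds for truncation errors}

\begin{definition}
For $A\in(0,\infty)$ let $[t]_A=\max\{-A,\min\{t,A\}\}$,
\[
\tau_A(f)=\|f-[f]_A\|_q=\|(|f|-A)_+\|_q,\qquad\text{and}\qquad\tau_A^*(f)=\|(|f|-A\omega)_+\|_q.
\]
\end{definition}

\begin{proposition}\label{prop:trunc}
\begin{enumerate}
\item If $q<p$, it holds for all $f\in\cU$, $A>0$ that $\tau_A(f)\le A^{1-p/q}$.
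\item If $q=p$, it holds as $A\to\infty$ that
\[
\sup_{f\in\cU}\tau_A^*(f)\sim\sup_{f\in\cU}\tau_A(f)\sim\Bigl(\frac p{2\ln A}\Bigr)^{s/2}.
\]
\end{enumerate}
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:trunc}]
Item (i) follows from $(|f|-A)_+^q\le A^{q-p}|f|^p$. For item (ii) note that $\tau_A^*\le\tau_A$ and fix $\eta\in(0,1)$.

Let $f\in\cU$, $g=f/w$, and $R^2=2p(1-\eta)\ln A$. Lemma~\ref{lem:hardy}(i) and the classical Sobolev embedding bound $g$ in $L^{p_1}(\R^d)$ for some $p_1>p$. For $|x|\le R$ we have $w\le A^{1-\eta}$ and hence $(|f|-A)_+\le w(|g|-A^\eta)_+$. This region thus contributes $O(A^{-\eta(p_1/p-1)})$ to $\tau_A(f)$. By Lemma~\ref{lem:hardy}(iii) its complement contributes at most $(1+o(1))(p/(2(1-\eta)\ln A))^{s/2}$. Letting $\eta\to0$ gives the upper bound.

Next let $\theta>0$ satisfy $p\theta^2/2=(1+\eta)\ln A$, let $F(x)=\exp(\theta x_1-p\theta^2/2)$, and let $f=F/\|F\|_\cS$. The measure $F^p\,d\gamma$ is the standard Gaussian measure shifted to $(p\theta,0,\dots,0)$, and $\|F\|_\cS=\sum_{k\le s}\theta^k\sim\theta^s$. The ball of radius $\sqrt\theta$ around that point carries mass $1-o(1)$. On this ball $f\ge A^{1+\eta-o(1)}$ and $A\omega\le A^{1+o(1)}$. Hence $\tau_A^*(f)\ge(1-o(1))\theta^{-s}$. Letting $\eta\to0$ gives the lower bound.
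\end{proof}

The functions $F$ also show that $\cS$ does not embed into $L^r(\gamma)$ for any $r>p$. The condition $q\le p$ therefore excludes no embedding.

\section{Lower bounds for ANN approximation errors}\label{sec:lower}

This section contains one lower bound for each term in \eqref{eq:intro}. Corollary~\ref{cor:lower1} follows from Proposition~\ref{prop:trunc} and the a priori estimate in Lemma~\ref{lem:size}, which is a version of \cite[Lemma~4.2]{GIJK}. Proposition~\ref{prop:lower2} adapts the familiar counting argument (cf., e.g., \cite{Yar,Siegel}) to the Gaussian weight.

\subsection{Lower bounds from the size of realizations}

\begin{lemma}\label{lem:size}
Let $\Phi$ be an ANN with $d$ inputs, one output, hidden widths $l_1,\dots,l_h$, where $h\in\N_0$, and parameters bounded by $B\in[1,\infty)$. Let $A\ge(h+1)B^{h+1}l_1\cdots l_h$. Then $|\cR(\Phi)|\le A\omega$, and it holds for all $f\in\cS$ that $\|f-\cR(\Phi)\|_q\ge\tau_A^*(f)$.
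\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:size}]
By induction on $k$, each component of the output of the $k$th affine map is bounded by $B^kl_1\cdots l_{k-1}(k+\sum_i|x_i|)$. The case $k=h+1$ gives the first claim, and the second follows from it.
\end{proof}

\begin{corollary}\label{cor:lower1}
Let $q=p$. Then there exists $c>0$ such that it holds for all $W,H$ and $B\in[1,\infty)$ that $\cE(W,H,B)\ge c(H\ln(WB))^{-s/2}$.
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:lower1}]
Apply Lemma~\ref{lem:size} and Proposition~\ref{prop:trunc}(ii) with $A=(WB)^{CH}$, where $C\ge3$ is a sufficiently large constant.
\end{proof}

\subsection{Lower bounds from the number of sign patterns}

We use the following result of Bartlett et al.~\cite{BHLM}: the signs of the realizations of a ReLU architecture with $P$ parameters and $L$ layers form a class of VC dimension $O(PL\ln P)$.

\begin{proposition}\label{prop:lower2}
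There exists $c>0$ such that it holds for all $W,H$ and $B\in[1,\infty]$ that $\cE(W,H,B)\ge c\bigl(W^2H^2\ln(W\min\{B,H\})\bigr)^{-\alpha}$.
\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:lower2}]
Let $n\ge9$ be an integer, let $R=n$ if $q=p$ and $R=1$ if $q<p$, and let $m=(nR)^d$, so that $n^{-s}=m^{-\alpha}$. Fix $\psi\in C_c^\infty((0,1)^d)$ with $\psi=1$ on $I=[1/4,3/4]^d$. For signs $\xi=(\xi_\nu)$ indexed by $\nu\in\{0,\dots,nR-1\}^d$ let
\[
f_\xi(x)=h\,w(x)\textstyle\sum_\nu\xi_\nu\psi(nx-\nu),\qquad h=c_0n^{-s}R^{-d/p}.
\]
On $[0,R]^d$ we have $|\nabla^kw|=O(n^kw)$ for $k\le s$. Hence $f_\xi\in\cU$ if $c_0$ is a small constant.

Suppose that $\cE(W,H,B)<c_1n^{-s}$ and choose $\phi_\xi\in\cN(W,H,B)$ with $\|f_\xi-\phi_\xi\|_q\le c_1n^{-s}$. In both cases $\|(f_\xi-\phi_\xi)/w\|_{L^q([0,R]^d)}=O(c_1n^{-s})$ and $R^{dq/p}=R^d$. The subset of $[0,R]^d$ on which $|f_\xi-\phi_\xi|\ge hw/2$ thus has volume $O(c_1^qR^d)$. Fix $c_1$ so that this volume is at most $2^{-d}R^d/16$. Averaging over $u\in I$ and over $\xi$ gives a point $u\in I$ with the following property: for at least half of all $\xi$ we have $\xi_\nu\phi_\xi((\nu+u)/n)>h/2$ for all but at most $m/8$ indices $\nu$. A Hamming ball of radius $m/8$ has at most $2^{0.55m}$ elements. Therefore
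\begin{equation}\label{eq:patterns}
\begin{gathered}
\text{every class which approximates each $\phi_\xi$ within $h/2$ on $[0,R]^d$}\\
\text{produces at least $2^{m/3}$ sign patterns on the $m$ points $(\nu+u)/n$.}
\end{gathered}
\end{equation}

By Lemma~\ref{lem:calculus}(ii), all elements of $\cN(W,H,B)$ are realized by one architecture with $P=O(W^2H)$ parameters, each bounded by $B$. Apply \eqref{eq:patterns} to $\cN(W,H,B)$ itself. The Sauer--Shelah lemma and the bound of~\cite{BHLM} give $m=O(W^2H^2\ln(WH))$.

Now let $B<\infty$. On $[0,R]^d$ the inputs and all neurons are bounded by $(WB)^H(H+dR)$, and the subsequent layers magnify a change of one neuron by at most $(WB)^H$. Rounding the parameters one at a time to a grid in $[-B,B]$ with $\exp(O(H\ln(WB)+\ln m))$ points thus changes the realization by at most $h/2$ on $[0,R]^d$. Applying \eqref{eq:patterns} to the rounded ANNs gives
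\[
m=O\bigl(W^2H(H\ln(WB)+\ln m)\bigr).
\]
Since $\ln(WH)\le H\ln W$, this implies $m=O(W^2H^2\ln(WB))$.

Our assumption therefore fails as soon as $m>CW^2H^2\ln(W\min\{B,H\})$ for a suitable constant $C$. The smallest such $n$ proves the claim.
\end{proof}

\section{Upper bounds for ANN approximation errors}\label{sec:upper}

The main result of this section is Proposition~\ref{prop:deep}. It approximates the truncation $[f]_A$ by $A$ times an ANN whose load does not depend on $A$, which will allow us to spend almost all layers on amplification. The ANN executes a bounded number of arithmetic operations (Lemma~\ref{lem:arith}) and table look-ups (Lemma~\ref{lem:table}). The tables describe $f/w$ on each cell of a grid by a polynomial, a scale factor, and an element of a small codebook (Lemma~\ref{lem:codebook}).

The proof of Lemma~\ref{lem:table} uses the bit extraction technique of \cite{BMM,BHLM} (cf.\ also \cite{Yar,SYZ}), with a Cantor-type encoding as in~\cite{SS} to control the load. The zigzag functions in Lemma~\ref{lem:arith} are as in~\cite{Tel}. Tabulating all short blocks once is an idea familiar from Lupanov's circuit constructions, and for $q<p$ we distribute the cells over unit cubes in the spirit of~\cite{DN}.

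In Subsections~\ref{sub:arith}--\ref{sub:deep} we write
\[
b=WH,\qquad N=W^2H^2\ln W,\qquad M=N/\ln b.
\]
Note that $2\le b\le W^H$ and $b\le M\le b^2$.

\subsection{ANN representations for arithmetic operations}\label{sub:arith}

\begin{definition}
We call a map with $O(W)$ inputs and outputs admissible if it agrees on its domain with the realization of an ANN with width $O(W)$, $O(H)$ hidden layers, and load $W^{O(H)}$. The implied constants may depend on $d,s,p,q$ and on the fixed exponents $r$ below, but on nothing else.
\end{definition}

Affine maps with coefficients of size at most $b^{O(1)}$ are admissible. By Lemma~\ref{lem:calculus}, a bounded number of compositions and parallelizations preserves admissibility. We will use the function
\[
\Gamma(z,n)=\sigma(z+n)-\sigma(n)-\sigma(z+n-1)+\sigma(n-1),
\]
which satisfies $\Gamma(z,n)=z\one_{\{n=0\}}$ for all $z\in[0,1]$, $n\in\Z$.

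\begin{lemma}\label{lem:arith}
Let $r\in\N$ be fixed and let $\lambda\in(0,1]$. Then the following maps are admissible:
\begin{enumerate}
\item sums $x\mapsto\sum_ja_j\sigma(u_j\cdot x+c_j)$ with $O(W)$ inputs, $O(b)$ terms, and coefficients of size at most $b^{O(1)}$,
\item the map $t\mapsto\lfloor t\rfloor$ on $\{t\in[0,b^r)\colon t-\lfloor t\rfloor\le1-b^{-r}\}$, and hence division with remainder of integers in $[0,b^r)$ by a given integer in $[1,b^r]$,
\item the maps $(n,z)\mapsto nz$ and $(n,z)\mapsto\lambda^nz$ on $(\Z\cap[0,b^r))\times[-b^r,b^r]$, and
\item the map $t\mapsto\dist(t,\Z)$ on $[0,b^r]$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:arith}]
For item (i) let $D=b^{O(1)}$ bound all coefficients. Dividing them by $D$ divides the sum by $D^2$. Evaluate $W$ terms per hidden layer, and carry the input and the partial sum along by means of $y=\sigma(y)-\sigma(-y)$. This uses $O(H)$ layers with parameters bounded by $1$. Multiplying the last layer by $D^2$ proves item (i).

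For item (ii) start with $y=t$ and, for $i=r-1,\dots,0$, compute
\[
a_i=\sum_{j=1}^{b-1}\bigl[\sigma(b^r(y-jb^i)+1)-\sigma(b^r(y-jb^i))\bigr]
\]
and replace $y$ by $y-a_ib^i$. By the condition on the fractional part, the $j$th summand equals $\one_{\{y\ge jb^i\}}$. The $a_i$ are thus the digits of $\lfloor t\rfloor$ in base $b$. Each of the $r$ steps is admissible by item (i).

For item (iii) we may assume that $z\in[0,1]$, by treating $b^{-r}\sigma(z)$ and $b^{-r}\sigma(-z)$ separately. Compute the digits $a_i$ of $n$ as above. Then $nz=\sum_i\sum_{a=0}^{b-1}ab^i\,\Gamma(z,a_i-a)$. Moreover, $\lambda^nz$ is obtained by applying the maps $z\mapsto\sum_{a=0}^{b-1}\lambda^{ab^i}\Gamma(z,a_i-a)$, which preserve $[0,1]$, for $i=0,\dots,r-1$. Item (i) applies to all these sums.

Finally, the function $y\mapsto\dist(by,\Z)$ has $2b$ linear pieces on $[0,1]$, and its $r$th iterate maps $b^{-r}t$ to $\dist(t,\Z)$. This and item (i) prove item (iv).
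\end{proof}

\subsection{ANN representations for tables}

\begin{lemma}\label{lem:table}
Let $r\in\N$ be fixed and let $m=O(M)$. Then every map $T\colon\{0,\dots,m-1\}\to\Z\cap[-b^r,b^r]$ is admissible.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:table}]
After adding a constant we may assume that $T$ takes values in $[0,W^k)$, where $k\in\N$ and $k=O(\ln b/\ln W)$. Extend $T$ by zero and let $J=\lceil H/k\rceil$. Then $kJ=O(H)$ and $m/J=O(W^2H)$. Using Lemma~\ref{lem:arith}(ii), write the input as $iJ+j$ with $0\le j<J$, and write $i=uW+v$ with $0\le v<W$. For $0\le j'<J$, $0\le\ell<k$ let $a_{i,j'k+\ell}$ be the coefficient of $W^\ell$ in the base $W$ expansion of $T(iJ+j')$. Let
\[
\theta_i=\sum_{t=0}^{kJ-1}a_{i,t}(2W)^{-t-1}\in[0,1/2].
\]
The $W$ numbers $z_{v'}=\Gamma(1,v-v')$, $0\le v'<W$, are computed by one hidden layer of width $4W$, and
\[
\theta_i=\textstyle\sum_{u'}\Gamma\bigl(\sum_{v'}\theta_{u'W+v'}z_{v'},\,u-u'\bigr),
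\]
where $u'$ takes $O(WH)$ values. Lemma~\ref{lem:arith}(i) shows that $i\mapsto\theta_i$ is admissible.

Now start from $(y,n,\Sigma)=(\theta_i,j,0)$ and perform $kJ$ rounds. In round $t=j'k+\ell$ compute
\[
a=\sum_{\nu=1}^{W-1}\bigl[\sigma(4Wy-2\nu+1)-\sigma(4Wy-2\nu)\bigr],
\]
replace $y$ by $2Wy-a$, replace $\Sigma$ by $\Sigma+W^{\ell+1-k}\Gamma(a/W,n)$, and then, if $\ell=k-1$, replace $n$ by $n-1$. By induction, at the start of this round $2Wy\in a_{i,t}+[0,1/2]$ and $n=j-j'$. Hence $a=a_{i,t}$, and after the last round $W^k\Sigma=T(iJ+j)$. Each round needs $O(1)$ layers with width $O(W)$ and parameters of size $O(W)$. By Lemma~\ref{lem:calculus}(i) the rounds together have $O(H)$ layers and load $W^{O(H)}$.
\end{proof}

\subsection{Codebooks for Sobolev functions on a cube}

We use the entropy bound of Birman \& Solomyak~\cite{BS}: for $\delta\in(0,1]$ the unit ball of $\mathrm W^{s,p}((0,1)^d)$ can be covered by $\exp(O(\delta^{-d/s}))$ balls of radius $\delta$ in $L^p((0,1)^d)$.

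\begin{lemma}\label{lem:codebook}
Let $n=\lfloor b^{1/(2d)}\rfloor$. Then there is a set of at most $\sqrt b$ functions on $[0,1)^d$, each constant on the half-open grid cubes of side $1/n$ and of size $O(b)$, such that every element of the unit ball of $\mathrm W^{s,p}((0,1)^d)$ has $L^p$-distance $O((\ln b)^{-s/d})$ from one of them.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:codebook}]
The entropy bound gives at most $\sqrt b$ functions of $L^p$-norm $O(1)$ with the required approximation property. Replace them by their averages over the grid cubes, which are of size $O(n^{d/p})$. Averaging is a contraction in $L^p$, and by the Poincar\'e inequality it moves elements of the unit ball by $O(1/n)=O((\ln b)^{-s/d})$.
\end{proof}

\subsection{Deep ANN approximations for truncated Sobolev functions}\label{sub:deep}

\begin{proposition}\label{prop:deep}
Let $f\in\cU$, $A\in[1,\infty)$. Then there is an admissible $\Psi\colon\R^d\to\R$ with $\|A\Psi-[f]_A\|_q=O(N^{-\alpha})$. No constant depends on $f$ or $A$.
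\end{proposition}
\begin{proof}[Proof of Proposition~\ref{prop:deep}]
Let $g=f/w$, $R=\lceil N^{1/(2d)}\rceil$, $K=[-R,R)^d$, and $\kappa=(1/q-1/p)/4$. H\"older's inequality gives for all measurable $u$ that
\begin{equation}\label{eq:holder}
\|wu\|_q\le C\|e^{-\kappa|x|^2}u\|_{L^p(\R^d)}.
\end{equation}

\emph{Step 1: a piecewise polynomial approximation of $g$.}
Divide each unit cube $j+[0,1)^d\subseteq K$, $j\in\Z^d$, into $m_j^d$ congruent half-open cells, where
\[
m_j=\lceil M^{1/d}/R\rceil\quad\text{if }q=p,\qquad m_j=\lceil M^{1/d}(1+|j|)^{-2}\rceil\quad\text{if }q<p.
\]
Since $R^d=O(M)$, there are $O(M)$ cells in total. In both cases
\begin{equation}\label{eq:mesh}
e^{-\kappa|x|^2}m_j^{-s}(\ln b)^{-s/d}=O(N^{-\alpha})\qquad\text{for }x\in j+[0,1)^d.
\end{equation}
On a cell $Q=x_Q+m_j^{-1}[0,1)^d$ let $G(y)=g(x_Q+y/m_j)$. The Bramble--Hilbert lemma gives a polynomial $\pi_Q$ of degree less than $s$ with
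\[
\rho_Q:=\|G-\pi_Q\|_{\mathrm W^{s,p}((0,1)^d)}\le Cm_j^{d/p-s}\|\nabla^sg\|_{L^p(Q)}.
\]
Lemma~\ref{lem:codebook} gives a codeword $\psi_Q$ with $\|G-\pi_Q-\rho_Q\psi_Q\|_{L^p((0,1)^d)}\le C\rho_Q(\ln b)^{-s/d}$. Define $\tilde g(x_Q+y/m_j)=\pi_Q(y)+\rho_Q\psi_Q(y)$ on each cell and $\tilde g=0$ outside $K$. Then
\[
\|g-\tilde g\|_{L^p(Q)}\le Cm_j^{-s}(\ln b)^{-s/d}\|\nabla^sg\|_{L^p(Q)}.
\]
We sum the $p$th powers, using \eqref{eq:holder}, \eqref{eq:mesh}, and Lemma~\ref{lem:hardy}(i) on $K$ and Lemma~\ref{lem:hardy}(ii) outside $K$. This gives
\begin{equation}\label{eq:step1}
\|f-w\tilde g\|_q=O\bigl(N^{-\alpha}+e^{-\kappa R^2}R^{-s}\bigr)=O(N^{-\alpha}).
\end{equation}

\emph{Step 2: rounding.}
Let $S=b^r\ge R$, where the integer $r$ is chosen below. In this step $c$ denotes constants which do not depend on $r$. Since $m_j^d=O(b^2)$, the numbers $\rho_Q$, the coefficients of the $\pi_Q$, and the values of the codewords are at most $b^c$ in absolute value. Round them to the nearest multiples of $1/S$, and let $\hat g$ be the resulting version of $\tilde g$. Let $\bar x=\lfloor Sx\rfloor/S$ componentwise, and let $F(x)=w(\bar x)\hat g(\bar x)$, which vanishes outside $K$.

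The function $\tilde g$ is a polynomial on each of at most $b^c$ cubes which partition $K$, with values and gradients bounded by $b^c$. The points $x\in K$ and $\bar x$ lie in the same cube outside a set of volume at most $b^c/S$. Moreover, $|\hat g-\tilde g|\le b^c/S$ and $w(\bar x)/w(x)=1+O(R/S)$ on $K$. Finally, the set
\[
Z=\{x\in K\colon\dist(Sx_i,\Z)<2/S\text{ for some }i\}
\]
has volume at most $b^c/S$. Hence \eqref{eq:holder} gives
\begin{equation}\label{eq:step2}
\|F-w\tilde g\|_q+\|F\one_Z\|_q\le b^cS^{-1/p}.
\end{equation}
As $N\le b^3$, we can fix $r=O(1)$ so that the right-hand side is at most $N^{-\alpha}$.

\emph{Step 3: the map $k\mapsto\hat g(k/S)$ on $\Z^d\cap SK$ is admissible.}
Division with remainder (after a shift by $RS$) gives $k=Sj+u$ with $u\in[0,S)^d$. Two tables indexed by the unit cubes return $m_j$ and the number of cells in all earlier unit cubes. Multiplication and division with remainder give $m_ju=S\nu+v$ with $v\in[0,S)^d$. Here $\nu$ is the position, within its unit cube, of the cell $Q$ containing $k/S$, and $v/S$ is the local coordinate of $k/S$ in $Q$. Horner's scheme in $m_j$ gives the serial number of $Q$.

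A bounded number of tables indexed by the cells return the number of $\psi_Q$ and, multiplied by $S$, the rounded $\rho_Q$ and the rounded coefficients of $\pi_Q$. One more table, indexed by the number of the codeword and by $\lfloor nv/S\rfloor$ with $n$ from Lemma~\ref{lem:codebook}, returns $S$ times the rounded value of $\psi_Q(v/S)$. It has at most $\sqrt b\,n^d\le M$ entries. A bounded number of multiplications and additions now gives $\hat g(k/S)$. All tables have $O(M)$ entries and all numbers are of size at most $b^{O(1)}$, so Lemmas~\ref{lem:arith} and~\ref{lem:table} apply. The computation also shows that
\begin{equation}\label{eq:integral}
S^{s+1}\hat g(k/S)\in\Z.
\end{equation}

\emph{Step 4: the weight $w$ and the truncation.}
Let $\lambda=\exp(-1/(2pS^2))$, so that $w(k/S)=\lambda^{-|k|^2}$. Let
\[
n_0=\min\bigl\{dR^2S^2,\lceil2pS^2\ln(AS^{s+1})\rceil\bigr\},\qquad z=\bigl[A^{-1}\lambda^{-n_0}\cdot\lambda^{(n_0-|k|^2)_+}\hat g(k/S)\bigr]_1.
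\]
We have $n_0\le b^{O(1)}$ and $A^{-1}\lambda^{-n_0}\le2S^{s+1}$. By Lemma~\ref{lem:arith}, $k\mapsto z$ is therefore admissible, uniformly in $A$. We claim that $z=[F(k/S)/A]_1$. If $|k|^2\le n_0$, the two arguments of $[\cdot]_1$ are equal. If $|k|^2>n_0$, then $n_0<dR^2S^2$ and so $w(k/S)\ge\lambda^{-n_0}\ge AS^{s+1}$. By \eqref{eq:integral} the two arguments then either both vanish or have the same sign and absolute value at least $1$. This proves the claim.

\emph{Step 5: real inputs.}
Let $t_i=S([x_i]_R+R)$. Apply the ANN from Lemma~\ref{lem:arith}(ii), with a sufficiently large exponent, to each $t_i$, subtract $RS$, and feed the result into the ANN from Step 4, whose last operation is $[\cdot]_1$. This gives an admissible $z\colon\R^d\to[-1,1]$. By Lemma~\ref{lem:arith}(iv) the functions
\[
\chi=\sigma\Bigl(1-\sum_{i=1}^d\sigma\bigl(2-S\dist(t_i,\Z)\bigr)\Bigr),\qquad\Psi=\sigma(z+\chi-1)-\sigma(-z+\chi-1)
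\]
are admissible as well. Where $\chi=0$, in particular outside $K$, we have $\Psi=0$. Where $\chi>0$, all $t_i$ have distance more than $1/S$ from $\Z$, so that $z=[F/A]_1$ and $\Psi$ lies between $0$ and $z$. On $K\setminus Z$ we have $\chi=1$ and $\Psi=z$. Hence $|A\Psi-[F]_A|\le|F|\one_Z$. Since $|[F]_A-[f]_A|\le|F-f|$, the claim follows from \eqref{eq:step1} and \eqref{eq:step2}.
\end{proof}

\subsection{ANN approximations with two hidden layers}

\begin{lemma}\label{lem:two}
Let $f\in\cU$, $A\in(0,\infty)$, and let $R\ge2$ be an integer. Then there is an ANN $\Phi$ with two hidden layers, width and load at most $R^{O(1)}$, and $\|A\cR(\Phi)-[f]_A\|_p=O(1/R)$.
\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:two}]
Divide $[-R,R)^d$ into cubes $Q=\prod_i[a_i,a_i')$ of side $1/R$. On each of them the Gaussian density varies by a factor of at most $e^d$. Let $c_Q\in[-A,A]$ be the Lebesgue mean of $[f]_A$ on $Q$. Since $|\nabla[f]_A|\le|\nabla f|$, the Poincar\'e inequality and Lemma~\ref{lem:hardy}(ii) give $\|[f]_A-\sum_Qc_Q\one_Q\|_p=O(1/R)$. The function
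\[
\beta_Q(x)=\sigma\Bigl(1-\sum_{i=1}^d\bigl[\sigma(1-R^{p+1}(x_i-a_i))+\sigma(1-R^{p+1}(a_i'-x_i))\bigr]\Bigr)
\]
takes values in $[0,1]$, vanishes outside $Q$, and equals $1$ on all but a fraction $2dR^{-p}$ of $Q$. Hence $\|\sum_Qc_Q(\one_Q-\beta_Q)\|_p=O(1/R)$. The ANN $\sum_Q(c_Q/A)\beta_Q$ has the asserted properties.
\end{proof}

\section{Matching lower and upper bounds for ANN approximations}\label{sec:both}

We now join the results of Sections~\ref{sec:lower} and~\ref{sec:upper}. Theorem~\ref{thm:individual} treats individual target functions. Together with Proposition~\ref{prop:trunc} it yields the main result, Theorem~\ref{thm:main}, whose case $p=q=2$ contains Theorem~\ref{thm:intro}. The last subsection returns to the target functions of~\cite{GIJK}.

\subsection{ANN approximations for individual Sobolev functions}

\begin{theorem}\label{thm:individual}
Let $\eta\in(0,1)$. Then there exists $C=C(d,s,p,q,\eta)$ such that it holds for all $W,H\ge C$, $B\in[1,\infty)$, $f\in\cU$ and for $A_\pm=B^{H+1}W^{(1\pm\eta)H}$ that
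\[
\tau^*_{A_+}(f)\le e(f;W,H,B)\le\tau_{A_-}(f)+C(W^2H^2\ln W)^{-\alpha}.
\]
\end{theorem}
\begin{proof}[Proof of Theorem~\ref{thm:individual}]
The lower bound follows from Lemma~\ref{lem:size}, as $H+1\le W^{\eta H}$ for $W\ge2^{1/\eta}$.

Let $C_0\ge1$ bound the implied constants in Proposition~\ref{prop:deep}. Apply that proposition with $A=A_-$ and with $\lfloor(W-1)/C_0\rfloor$ and $\lfloor\eta H/(3C_0)\rfloor$ in place of $W$ and $H$. We obtain an ANN $\Phi$ with width at most $W-1$, at most $\eta H/3$ hidden layers, load at most $W^{\eta H/3}$, and $\|A_-\cR(\Phi)-[f]_{A_-}\|_q\le C(W^2H^2\ln W)^{-\alpha}$. Append hidden layers of width $2$ until there are $H$ of them. Let $\mu_k=1$ on the original layers and $\mu_k=\lfloor W/3\rfloor\ge W^{1-\eta/3}$ on the new ones. Then
\[
\mu_1\cdots\mu_H/\Lambda(\Phi)\ge W^{((1-\eta/3)^2-\eta/3)H}\ge W^{(1-\eta)H}.
\]
Lemma~\ref{lem:amplify} gives $A_-\cR(\Phi)\in\cN(W,H,B)$, which proves the upper bound.
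\end{proof}

\begin{corollary}\label{cor:generic}
Let $q=p$. Then for every $f\in\cS$ the following are equivalent:
\begin{enumerate}
\item there is $r>p$ with $f\in L^r(\gamma)$,
\item there is $\beta>0$ with $\sup_WW^\beta e(f;W,2,1)<\infty$,
\item there are $H\in\N$, $c\ge0$, $\beta>0$ with $\sup_WW^\beta e(f;W,H,W^c)<\infty$.
\end{enumerate}
Moreover, for all $f$ outside a meagre subset of $\cS$ it holds for all $H\in\N$, $c\ge0$, $\delta>0$ that
\begin{equation}\label{eq:generic}
\limsup_{W\to\infty}\,(\ln W)^{s/2+\delta}e(f;W,H,W^c)=\infty.
\end{equation}
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:generic}]
In this proof constants may depend on $f\ne0$. Assume item (i) and let $f_0=f/\|f\|_\cS$. Then $\tau_W(f_0)=O(W^{1-r/p})$. Apply Lemma~\ref{lem:two} to $f_0$ with $A=W$ and $R=\lceil W^\beta\rceil$. If $\beta>0$ is small and $W$ is large, the resulting ANN has width and load at most $W^{1/4}$. Lemma~\ref{lem:amplify} then allows us to multiply its realization by $W\|f\|_\cS$ within $\cN(W,2,1)$. This proves item (ii), which clearly implies item (iii).

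Assume item (iii). Lemma~\ref{lem:size} and monotonicity in $A$ give $\tau_A^*(f)=O(A^{-\beta'})$ for some $\beta'>0$. Hence $\gamma(|f|/\omega>2A)=O(A^{-p-p\beta'})$, so that $f/\omega\in L^{r'}(\gamma)$ for some $r'>p$. As $\omega$ has finite moments of all orders, item (i) follows.

Finally, for $n\in\N$ let $D_n$ be the set of $f\in\cS$ with $\tau_A^*(f)\le n(\ln A)^{-s/2-1/n}$ for all $A\ge2$. This set is closed, convex, and symmetric. If it had an interior point, it would contain $\rho\,\cU$ for some $\rho>0$. Since $\tau_A^*(\rho f)=\rho\,\tau^*_{A/\rho}(f)$, this contradicts Proposition~\ref{prop:trunc}(ii). Thus $\bigcup_nD_n$ is meagre. By Lemma~\ref{lem:size} and monotonicity in $A$, it contains every $f$ for which \eqref{eq:generic} fails for some $H,c,\delta$.
\end{proof}

\subsection{ANN approximations for Sobolev balls}

\begin{theorem}\label{thm:main}
Let $d,s\in\N$, $1\le q\le p<\infty$, and write $N=W^2H^2\ln W$, $N^*=W^2H^2\ln(W\min\{B,H\})$, and $G=H\ln W+(H+1)\ln B$, with $G^{-s/2}=0$ for $B=\infty$. Then there exists $C\in(0,\infty)$ such that
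\begin{enumerate}
\item if $q<p$, it holds for all $W,H\ge C$, $B\in[1,\infty]$ that
\[
C^{-1}(N^*)^{-s/d}\le\cE(W,H,B)\le CN^{-s/d},
\]
\item if $q=p$, it holds for all $W,H\ge C$, $B\in[1,\infty]$ that
\[
C^{-1}\bigl[G^{-s/2}+(N^*)^{-s/(2d)}\bigr]\le\cE(W,H,B)\le C\bigl[G^{-s/2}+N^{-s/(2d)}\bigr],
\]
and
\item if $q=p$ and $c\in[0,\infty)$, it holds along every sequence of triples $(W,H,B)$ with $W\to\infty$, $H\ge2$, $1\le B\le W^c$, and $G^d/N\to0$ that
\[
\cE(W,H,B)\sim\Bigl(\frac p{2G}\Bigr)^{s/2}.
\]
\end{enumerate}
\end{theorem}

The bounds in items (i) and (ii) agree up to constants whenever $B$ or $H$ is polynomially bounded in $W$. If both are superpolynomial, the logarithmic factor $N^*/N$ remains. In item (iii) the condition $G^d/N\to0$ follows from the other conditions if $d\le2$ or if $H$ is bounded.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bounds in items (i) and (ii) follow from Corollary~\ref{cor:lower1} and Proposition~\ref{prop:lower2}. For the upper bounds we may assume that $B<\infty$ and afterwards let $B\to\infty$. Apply Theorem~\ref{thm:individual} with $\eta=1/2$, so that $\ln A_-\ge G/2$. Proposition~\ref{prop:trunc}(ii) now proves item (ii). If $q<p$, Proposition~\ref{prop:trunc}(i) gives $\tau_{A_-}(f)\le W^{-(p/q-1)H/2}$. This is at most $N^{-s/d}$ for large $H$, because $N\le W^{3+2\log_2H}$. Item (i) follows.

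The lower bound in item (iii) follows from Lemma~\ref{lem:size} and Proposition~\ref{prop:trunc}(ii), as $\ln(H+1)=o(G)$. For the upper bound it suffices, by passing to subsequences, to consider two cases. If $H\to\infty$, Theorem~\ref{thm:individual} and Proposition~\ref{prop:trunc}(ii) give for every $\eta\in(0,1)$ that
\[
\cE(W,H,B)\le(1+o(1))\Bigl(\frac p{2(1-\eta)G}\Bigr)^{s/2}+C_\eta N^{-s/(2d)},
\]
and the last term is $o(G^{-s/2})$. If $H\ge2$ is constant, apply Lemma~\ref{lem:two} with $R=\lceil G^s\rceil$ and $A=e^{(1-\eta)G}$, and append $H-2$ hidden layers. The width and the load of this ANN are at most $(\ln W)^{O(1)}$. For large $W$, Lemma~\ref{lem:amplify} with $\mu_k=\lfloor W/(l_k+1)\rfloor$ therefore shows that $A$ times its realization belongs to $\cN(W,H,B)$. The error is at most $\tau_A(f)+O(G^{-s})$. In both cases Proposition~\ref{prop:trunc}(ii) and the limit $\eta\to0$ complete the proof.
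\end{proof}

The next corollary expresses these results in terms of the number of parameters.

\begin{corollary}\label{cor:parameters}
Let $q=p$. Then, as $P\to\infty$,
\begin{enumerate}
\item the quantity $\min\{\cE(W,H,1)\colon W^2H\le P\}$ has the exact order $P^{-s/\max\{d,2\}}$, and
\item for every fixed $H\ge2$ the worst-case error on $\cU$ of ANNs with at most $H$ hidden layers, parameters bounded by $1$, and $\cP(\Phi)\le P$ is asymptotic to $\bigl(p/(2\lceil H/2\rceil\ln P)\bigr)^{s/2}$.
\end{enumerate}
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:parameters}]
If $W^2H\le P$, then $H\ln W\le P$ and $W^2H^2\ln W\le P^2$. Corollary~\ref{cor:lower1} and Proposition~\ref{prop:lower2} thus give the lower bound in item (i). Theorem~\ref{thm:main}(ii) with constant $W$ gives the upper bound.

The product of the sizes of two adjacent layers is at most $\cP(\Phi)$. Hence the hidden widths of an ANN with $h\le H$ hidden layers satisfy
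\begin{equation}\label{eq:parity}
l_1\cdots l_h\le\cP(\Phi)^{\lceil H/2\rceil}.
\end{equation}
Lemma~\ref{lem:size} and Proposition~\ref{prop:trunc}(ii) give the lower bound in item (ii). For the upper bound fix $\eta\in(0,1)$, apply Lemma~\ref{lem:two} with $R=\lceil(\ln P)^s\rceil$ and $A=P^{(1-\eta)\lceil H/2\rceil}$, and append $H-2$ hidden layers. For large $P$, Lemma~\ref{lem:amplify} applies with $\mu_k=\lceil P^{1-\eta/2}\rceil$ for odd $k$ and $\mu_k=1$ for even $k$, and it produces an ANN with at most $P$ parameters. Proposition~\ref{prop:trunc}(ii) and $\eta\to0$ finish the proof.
\end{proof}

With unrestricted weights and constant width, Theorem~\ref{thm:main}(ii) gives the rate $P^{-s/d}$ in every dimension. Item (i) shows that weights bounded by $1$ attain this rate exactly when $d\ge2$. For $d=1$, Corollary~\ref{cor:lower1} shows that it requires weights of size exponential in $P$.

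\subsection{ANN approximations for specified high-dimensional functions}\label{sub:GIJK}

In this subsection the dimension varies and the error is measured in $L^2(\gamma)$. For the functions below and polynomially bounded weights, \cite[Corollary~4.8]{GIJK} bounds the number of parameters from below by $\exp(d/(20(H+1)))$, up to polynomial factors. We determine the correct exponent.

\begin{corollary}\label{cor:GIJK}
Let $\varepsilon\in(0,1)$, $c\in[1,\infty)$, and let $f_d(x)=\lambda_d\sum_{j=1}^d(|x_j|-\sqrt{2d})_+^2$, where $\lambda_d>0$ is chosen so that $\|f_d\|_2=1$. Let $P(d,H)$ be the least number of parameters of an ANN $\Phi$ with at most $H$ hidden layers, parameters bounded by $cd^c$, and $\|\cR(\Phi)-f_d\|_2\le\varepsilon$. Then there exists $C=C(\varepsilon,c)$ such that it holds for all $d\ge2$, $1\le H\le d$ that
\[
d^{-C}\le P(d,H)\exp\Bigl(-\frac d{2\lceil H/2\rceil}\Bigr)\le d^C.
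\]
\end{corollary}
\begin{proof}[Proof of Corollary~\ref{cor:GIJK}]
In this proof constants depend only on $\varepsilon$ and $c$. Let $a=\sqrt{2d}$ and $U=\{\max_j|x_j|>a\}$. A union bound gives $\|\omega\one_U\|_2\le d^{O(1)}e^{-d/2}$. Every $\Phi$ as in the statement satisfies $\|\cR(\Phi)\one_U\|_2\ge1-\varepsilon$. Lemma~\ref{lem:size} and \eqref{eq:parity} therefore give
\[
(H+1)(cd^c)^{H+1}\cP(\Phi)^{\lceil H/2\rceil}\ge d^{-O(1)}e^{d/2},
\]
which implies the lower bound.

For $n\in\N$ the Riemann sum $\psi(t)=\frac2n\sum_{i=1}^{n^2}\sigma(t-i/n)$ of $t_+^2=2\int_0^\infty\sigma(t-u)\,du$ satisfies $0\le t_+^2-\psi(t)\le(2t_++t_+^3)/n$. Let $\phi(x)=\sum_j[\psi(x_j-a)+\psi(-x_j-a)]$. By \cite[Lemma~5.9]{GIJK} we have $\lambda_d^2\le50d^{3/2}e^d$. Since $e^{-(t+a)^2/2}\le e^{-d}e^{-t^2/2}$ for $t\ge0$, we obtain $\|f_d-\lambda_d\phi\|_2=O(d^{7/4}/n)$. This is at most $\varepsilon$ for some $n=O(d^{7/4})$. The function $\phi$ is then realized with one hidden layer and with width and load $\Lambda$ at most $d^{O(1)}$. Append $H-1$ hidden layers and apply Lemma~\ref{lem:amplify} with $B=1$, with $\mu_k=\lceil(\lambda_d\Lambda)^{1/\lceil H/2\rceil}\rceil$ for odd $k$, and with $\mu_k=1$ for even $k$. The resulting ANN realizes $\lambda_d\phi$ and has at most $d^{O(1)}\mu_1$ parameters. This proves the upper bound.
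\end{proof}

\end{document}
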